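# Two Crossing Skip Connections Make the Set of Equivalent Linear Neural Networks Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight vectors for which a linear neural network computes a given matrix form an algebraic variety, called a *fiber*. Shewchuk and Bhattacharya partition each fiber into manifolds labeled by barcodes. At fixed depth the number of these strata is polynomial in the width, and comparing ranks decides which strata lie in the closures of which. They remark that the algebra behind barcodes also applies to networks with skip connections. We determine how far the geometry extends. With one skip connection, or any number that do not cross, it all survives. With two that cross, it fails in three ways, already at depth 13.

- The number of local homeomorphism types of a fiber is exponential in a power of the width, so every stratification satisfying the frontier condition is at least that large.
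- Every germ of a real algebraic set defined over the integers appears, up to a Euclidean factor, in a set that is a union of strata of every such stratification.
- Deciding whether a point lies in the closure of a set defined by ranks is $\exists\mathbb R$-complete.

Among networks whose skips have well-separated endpoints, we identify exactly which ones retain a stratification of polynomial size.

## 1 Introduction

A plain linear neural network multiplies its weight matrices: $\mu(\theta)=W_L\cdots W_1$. The fiber $\mu^{-1}(W)$ collects the networks that compute $W$. Trager, Kohn, and Bruna [TKB] studied fibers to understand the critical points met in training.

Shewchuk and Bhattacharya [SB] show that a fiber, though singular, is governed by a little discrete data. They group its points by *rank list*, the list of the ranks of all products $W_k\cdots W_{i+1}$. Each group is a manifold, and the fiber looks the same from all of its points. One group meets the closure of another only if it lies inside that closure, which happens exactly when its ranks are no larger. Pepin Lehalleur and Rimányi [PR] have since computed the dimension of the fiber and the number of its components of top dimension.

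Both papers analyze plain networks. But [SB], in its discussion of persistence modules, points out that the Structure Theorem for modules also applies when some connections skip layers. Does the rank stratification have an analogue there?

A first example is encouraging. A skip with weight matrix $S$ from layer 1 to layer 3 gives
$$\mu(\theta)=W_4(W_3W_2+S)W_1.$$
If we use $W_3W_2+S$ as a coordinate in place of $S$, the fiber becomes a plain fiber times a Euclidean space.

Now take 13 layers, a skip $S$ from layer 2 to layer 8, and a skip $S'$ from layer 7 to layer 13:
$$\mu(\theta)=S'W_7\cdots W_1+W_{13}\cdots W_9\,(S+W_8\cdots W_3)\,W_2W_1. \tag{1}$$
We will see that the fibers of (1) have no stratification resembling the rank stratification. The obstacle is not a poor choice of ranks. It lies in the topology of the fiber, which detects the dimensions of the common invariant subspaces of an arbitrary pair of matrices.

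## 2 Notation

The unit layers are numbered $0,\dots,L$ and have widths $d_0,\dots,d_L$. An edge with weight matrix $W_j$ joins layer $j-1$ to layer $j$. A *skip* $(i,k)$, with $k\ge i+2$, is an additional edge carrying its own trainable $d_k\times d_i$ matrix. A *pattern* consists of $L$ and a set of skips.

The weight vector $\theta\in\mathbb R^{d_\theta}$ lists all the matrices. Let $W_{k\blacktriangleleft i}$ be the sum, over all directed paths from $i$ to $k$, of the product of the matrices on the path. Then $\mu(\theta)=W_{L\blacktriangleleft0}$, and the fiber is $\mathcal F=\mu^{-1}(W)$.

A skip $(i,k)$ is *outermost* if no other skip $(i',k')$ has $i'\le i$ and $k\le k'$. Skips $(i,k)$ and $(i',k')$ *cross* each other if $i<i'<k<k'$. We distinguish two kinds of pattern.

- A pattern is *absorbable* if no outermost skip is crossed.
- A pattern is *forked* if it has a crossed outermost skip, the leftmost such skip $(a,b)$ has $a\ge2$, and no other skip has an endpoint in $[a-1,a+4]\cup[b,b+4]$.

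Network (1) is forked. If the endpoints of the skips are distinct, at least five layers apart, and at least two layers from the input, then the pattern is either absorbable or forked.

A *stratification* of $\mathcal F$ is a finite partition into nonempty topological manifolds without boundary, each of a single dimension, that satisfies the *frontier condition*: a stratum that meets the closure of another lies in that closure. Strata need not be smooth, connected, or defined by ranks.

Two points have the same *local type* if a homeomorphism between neighborhoods in $\mathcal F$ takes one to the other. Let $\mathcal F_m$ be the closure of the set of points that have an open neighborhood in $\mathcal F$ homeomorphic to $\mathbb R^m$. Membership in $\mathcal F_m$ depends only on the local type.

An *invariant subspace* of a pair $(X,Y)$ of square matrices is a subspace that both matrices map into itself. An *analytic isomorphism* is a bijection that, like its inverse, is locally the restriction of an analytic map.

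## 3 A Summary of the Results

Fix a pattern and the rank $\rho$ of $W$, and let $d$ bound the widths. If the pattern is absorbable, the rank stratification carries over, and it has $d^{O(1)}$ strata (Theorem 1). If the pattern is forked, then suitable widths produce the following behavior.

**Exponentially many strata** (Theorem 12). The fiber has $2^{\Omega(d^{1/12})}$ local types, and every stratification has that many strata. If strata must be connected, the bound improves to $2^{\Omega(d)}$.

**Arbitrary singularities** (Theorem 15). An intersection of some of the sets $\mathcal F_m$ can be locally isomorphic to any given real algebraic set defined over $\mathbb Z$, times a Euclidean space. Such an intersection is a union of strata in every stratification. One consequence is that rational points cannot be dense in every stratum (Corollary 16).

**No efficient closure test** (Theorem 17). For network (1) and $W=0$, deciding whether a given integer point lies in the closure of a given rank-defined set is $\exists\mathbb R$-complete, and hence NP-hard.

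The number of skips is optimal, since a pattern with one skip is absorbable. We have not optimized the depth 13 or the exponent $1/12$. We do not treat skips frozen at the identity matrix.

## 4 Absorbing Skips

The matrix $W_{k\blacktriangleleft i}$ equals the matrix of the skip $(i,k)$ plus a polynomial in the other weights. So we may use it as a coordinate in place of that matrix. We call this *absorbing* the skip. This change of coordinates and its inverse are polynomial, with integer coefficients.

**Theorem 1.** *If the pattern is absorbable, a change of coordinates of this kind turns each fiber into a plain fiber times a Euclidean space. Hence the fiber has a stratification with at most $(d+1)^{L(L+1)/2}$ strata. The local type is constant on each stratum, and closure relations are decided by comparing ranks. If $W=0$, rational points are dense in each stratum.*

*Proof.* No skip passes over an endpoint of an uncrossed outermost skip $(i,k)$, because it would either contain or cross $(i,k)$. So every path from input to output visits $i$ and $k$. Absorb all the outermost skips. Then $\mu$ is the product of their new coordinates and of the matrices $W_j$ not covered by a skip. The remaining weights do not appear.

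The other claims follow from these results of [SB] on plain networks. The points of a fiber with rank list $\underline r$ form a manifold $S_{\underline r}$. It meets $\overline{S_{\underline z}}$ if and only if it lies in $\overline{S_{\underline z}}$, if and only if $\underline r\le\underline z$. All weight vectors with one rank list form a single orbit under changes of basis in the unit layers, and this orbit contains a vector of zeros and ones. ∎

In a forked pattern, absorption leaves a trunk and two branches. Fix $N\ge1$ and set
$$n=5N,\qquad D=n+\rho .$$
The widths depend on eleven *paddings* $w_1,\dots,w_{11}$, for which we use one of two choices:
$$\text{narrow: } w_k=0,\qquad\qquad \text{spread: } w_k=(2nD+1)(n+1)^{k-1}.$$

| Layers | Width |
|---|---|
| $0$ | $D+w_{11}$ |
| $1,\dots,a$ | $D$ |
| $a+i$, for $1\le i\le5$ | $D+w_i$ |
| $a+6,\dots,b-1$ | $D+w_5$ |
| $b+i-1$, for $1\le i\le 5$ | $D+w_{5+i}$ |
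| $b+5,\dots,L$ | $2D+w_5+w_{10}$ |

Narrow widths are $O(N)$ and spread widths are $O(N^{12})$.

**Lemma 2.** *After absorbing some skips of a forked pattern, we have*
$$\mu(\theta)=\big(Q_A(s)\,A_5\cdots A_1+Q_B(s)\,B_5\cdots B_1\big)\,P_t\cdots P_1,\qquad t\ge2. \tag{2}$$
*Here the matrices $P_j,A_i,B_i$ are independent coordinates, and $s$ lists the remaining weights. The square matrix $Q=[\,Q_A\ \ Q_B\,]$ is polynomial in $s$ and equals $I$ for some integer $s$. The group $G=\mathrm{GL}(d_L,\mathbb R)$ acts linearly on $s$, with $Q(gs)=gQ(s)$.*

*Proof.* No skip passes over layer $a$. Otherwise an outermost skip would do so, and it would cross $(a,b)$ from the left. Thus the skip $(a',b')$ that crosses $(a,b)$ has $a+5\le a'<b$ and $b'\ge b+5$.

The outermost skips to the left of $a$ are uncrossed and end by layer $a-2$. Absorbing them writes $W_{a\blacktriangleleft0}=P_t\cdots P_1$ with $t\ge2$. Absorb $(a,b)$ too, and set
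$$A_i=W_{a+i},\qquad B_1=W_{b\blacktriangleleft a},\qquad B_i=W_{b+i-1}\ \ (i\ge2).$$

A path from $a$ to $L$ that visits $b$ continues through $b+1,\dots,b+4$. A path that avoids $b$ starts with $a+1,\dots,a+5$ and avoids $b+1,\dots,b+4$ as well. This gives (2), where $Q_B=W_{L\blacktriangleleft b+4}$ and $Q_A$ sums the paths from $a+5$ to $L$ that avoid $b$.

To obtain $Q=I$, let the skip $(a',b')$ and the edge $W_{b+5}$ be complementary coordinate inclusions. Let $W_j=I$ for $a+5<j\le a'$ and for $j>b+5$, and let the rest of $s$ be zero. The group $G$ acts by multiplying the matrices that enter layer $L$. ∎

For the rest of the paper the pattern is forked, and $W$ is any $d_L\times d_0$ matrix of rank $\rho$. We call the matrices $P_j,A_i,B_i$ the *factors*. Let $K=\operatorname{null}W$, which has dimension $n+w_{11}$. Let $\mathcal F^\circ$ be the open part of $\mathcal F$ where $Q$ is invertible.

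## 5 The Flow of the Nullspace

On $\mathcal F^\circ$ the two branches cannot cancel each other, so the image of $K$ must die in each branch separately. We sort the points of the fiber by where it dies.

### 5.1 Profiles

The factors lie on two routes, $P_1,\dots,P_t,A_1,\dots,A_5$ and $P_1,\dots,P_t,B_1,\dots,B_5$. Write $M^-$ for the factor preceding $M$.

A *profile* $u$ assigns an integer $u_M\in[0,n]$ to each factor, nonincreasing along both routes, with $u_{A_5}=u_{B_5}=0$. The *drop* at $M$ is $c_M=u_{M^-}-u_M$, where $u_{P_1^-}=\dim K$.

A *$u$-flow* at $\theta$ assigns to each factor $M$ a subspace $E_M$ of its target space such that
$$\dim E_M=u_M,\qquad ME_{M^-}\subseteq E_M,\qquad\text{where }E_{P_1^-}=K.$$
If a $u$-flow exists, the nullity of any product of consecutive factors is at least the sum of their drops. Define
$$\mathcal Z_u=\{\theta\in\mathcal F:\text{there is a $u$-flow at }\theta\},$$
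$$\mathcal O_u=\{\theta\in\mathcal F^\circ:\dim\operatorname{null}M\le c_M\text{ for every factor }M\}.$$
The set $\mathcal O_u$ is defined by lower bounds on ranks, so it is open in $\mathcal F$.

The next lemma lets us impose the equation $\mu=W$ after all other conditions. Let $\mathcal H$ be the space of $d_L\times d_0$ matrices that annihilate $K$. It has dimension $\rho d_L$.

**Lemma 3.** *Let $G$ act analytically on an analytic manifold $\mathcal E$, and let $\nu:\mathcal E\to\mathcal H$ be analytic and equivariant. Then $\nu^{-1}(W)$ is an analytic submanifold of codimension $\rho d_L$. Every $G$-invariant dense open subset of $\mathcal E$ meets it in a dense set.*

*Proof.* Every matrix in $\mathcal H$ is a left multiple of $W$, so $g\mapsto gW$ is a submersion into $\mathcal H$. Hence, at each point of $\nu^{-1}(W)$, the differential of $\nu$ maps the tangent space of the orbit onto $\mathcal H$. This proves the first claim. It also shows that the action map $G\times\nu^{-1}(W)\to\mathcal E$ is a submersion. That map is therefore open, which proves the second claim. ∎

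**Lemma 4.** *There is a manifold $\mathcal I_u$ of dimension*
$$m(u)=d_\theta-\rho d_L-\sum_M c_M\,(d_M-u_M),$$
*where $d_M$ is the number of rows of $M$, and a proper map $\pi:\mathcal I_u\to\mathcal F$ with image $\mathcal Z_u$. The map $\pi$ is a homeomorphism over $\mathcal O_u$, and $\mathcal Z_u=\overline{\mathcal O_u}$. The sets $\mathcal Z_u$ cover $\mathcal F^\circ$.*

*Proof.* Let $\mathcal E$ be the set of pairs consisting of a weight vector $\theta\in\mathbb R^{d_\theta}$ and a $u$-flow at $\theta$. The subspace $E_M$ ranges over a Grassmannian of dimension $u_M(d_M-u_M)$. The subspaces impose $u_{M^-}(d_M-u_M)$ independent linear conditions on $M$. So $\mathcal E$ is a vector bundle over a product of Grassmannians, and
$$\dim\mathcal E=d_\theta-\sum_Mc_M(d_M-u_M).$$
On $\mathcal E$, the map $\mu$ takes values in $\mathcal H$. By Lemma 3, the subset $\mathcal I_u$ where $\mu=W$ is a manifold of dimension $m(u)$. Let $\pi$ forget the flow. It is proper because Grassmannians are compact.

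Let $\theta\in\mathcal O_u$. As $Q$ is invertible, both routes annihilate $K$. Each factor lowers the dimension of the image of $K$ by at most $c_M$, and the drops on a route sum to $\dim K$. So each factor lowers it by exactly $c_M$. The images of $K$ thus form a $u$-flow. It is the only one, because every flow contains these images. Hence $\pi$ is a proper bijection over $\mathcal O_u$, and so a homeomorphism there.

Each fiber of the bundle $\mathcal E$ contains a point where $Q=I$ and every factor has nullity $c_M$. Indeed, the widths allow $M$ to map $E_{M^-}$ onto $E_M$ and a complement of $E_{M^-}$ injectively into a complement of $E_M$. So the rank conditions defining $\mathcal O_u$ hold on an invariant dense open subset of $\mathcal E$. By Lemma 3, $\pi^{-1}(\mathcal O_u)$ is dense in $\mathcal I_u$. As $\pi$ has closed image, $\mathcal Z_u=\overline{\mathcal O_u}$.

Finally, let $\theta\in\mathcal F^\circ$. The subspace $P_1K\subseteq\mathbb R^D$ is annihilated by the rest of the network, a matrix of rank at least $\rho$. So $\dim P_1K\le n$, and the images of $K$ form a flow for some profile. ∎

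### 5.2 What Every Stratification Must Respect

**Lemma 5.** *In every stratification, each set $\mathcal F_m$ is a union of strata.*

*Proof.* A manifold is locally compact, so it is open in its closure. Therefore distinct strata have distinct closures. Call a stratum *maximal* if it lies in the closure of no other. Every stratum lies in the closure of a maximal one. By the frontier condition, a maximal stratum misses the closures of all other strata, so it is open in $\mathcal F$.

By invariance of dimension, an open set homeomorphic to $\mathbb R^m$ can meet a maximal stratum only if that stratum has dimension $m$. Hence $\mathcal F_m$ is the union of the closures of the maximal strata of dimension $m$. Each such closure is a union of strata. ∎

The spread widths are designed so that the dimension $m(u)$ identifies the profile.

**Lemma 6.** *Use spread widths, and let $u$ have drop zero at $P_3,\dots,P_t$. Then $\mathcal F_{m(u)}$ and $\mathcal Z_u$ coincide on the open part of $\mathcal F^\circ$ where $P_3,\dots,P_t$ are invertible.*

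*Proof.* By Lemma 4, the finitely many sets $\mathcal O_{u'}$ are open manifolds whose union is dense in $\mathcal F^\circ$. So on $\mathcal F^\circ$, the set $\mathcal F_m$ is the union of the $\mathcal Z_{u'}$ with $m(u')=m$. Where $P_3,\dots,P_t$ are invertible, only profiles with drop zero at these factors occur. It suffices to show that $m$ is injective on such profiles.

Write $f=u_{P_1}$. Then
$$\sum_Mc_M(d_M-u_M)=\kappa+\sum_{i=1}^5\big(w_ic_{A_i}+w_{5+i}c_{B_i}\big)+w_{11}(D-f),$$
where
$$\kappa=(n-f)(D-f)+\sum_{M\ne P_1}c_M(D-u_M)\in[0,2nD].$$
The drops in the branches lie in $[0,n]$. So the right-hand side is a mixed-radix expansion, and it determines $f$ and all the drops in the branches. These determine $u$. ∎

If strata are connected, no padding is needed.

**Lemma 7.** *In every stratification with connected strata, each $\mathcal Z_u$ is a union of strata.*

*Proof.* Let $S$ be a maximal stratum that meets $\mathcal O_u$. Both sets are open, so $\dim S=m(u)$. The map $\pi^{-1}(S)\to S$ is a proper map between manifolds of equal dimension with connected target, so it has a degree modulo 2. The degree is 1, because the map is a homeomorphism over $S\cap\mathcal O_u$. Hence the map is onto, and $S\subseteq\mathcal Z_u$. These strata $S$ cover a dense subset of $\mathcal O_u$, so $\mathcal Z_u$ is the union of their closures. ∎

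## 6 A Pair of Matrices Hidden in the Fiber

Each branch defines a flag of nullspaces at the fork. Two opposite flags split a space into five summands, and the trunk supplies one more subspace. This configuration encodes a pair of matrices.

### 6.1 The Encoding

Write $\mathbb R^D=(\mathbb R^N)^5\oplus\mathbb R^\rho$, and call the five copies of $\mathbb R^N$ *blocks*. For $N\times N$ matrices $X$ and $Y$, define $\theta(X,Y)$ as follows.

- $P_1$ is a fixed matrix with nullspace $K$ and columnspace $\mathbb R^\rho$.
- $P_2(x_1,\dots,x_5,z)=(x_1,\ x_2,\ x_1+x_2,\ Xx_1+x_2,\ Yx_1+x_2,\ z)$.
- $P_3=\dots=P_t=I$.
- $A_i$ zeroes block $i$, and $B_i$ zeroes block $6-i$. Each keeps the other coordinates and appends zeros as the widths require.

With $Q=I$, the matrix (2) has nullspace $K$ and does not depend on $X$ or $Y$. We apply a fixed element of $G$ to $s$ to make it equal $W$. Then $\theta(X,Y)\in\mathcal F^\circ$.

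We need a larger family that treats all bases alike. Put
$$P'=P_t\cdots P_2,\qquad F_i=\operatorname{null}A_i\cdots A_1,\qquad F'_i=\operatorname{null}B_i\cdots B_1.$$
Let $\mathcal M$ be the set of points of $\mathcal F^\circ$ that satisfy conditions (M1)–(M4).

**(M1)** $P_1K=0$, the nullity of $P_2$ is $3N$, and $P_3,\dots,P_t$ are invertible.

**(M2)** Every product of $k$ consecutive $A_i$'s, or of $k$ consecutive $B_i$'s, has nullity $kN$. Moreover $F_5=F_5'$; we call this subspace $V$.

**(M3)** $F_i\cap F'_{5-i}=0$ for $1\le i\le4$, and $V+\operatorname{col}P'=\mathbb R^D$.

These conditions imply that $V_i=F_i\cap F'_{6-i}$ has dimension $N$, and that
$$F_i=V_1\oplus\dots\oplus V_i,\qquad F'_{6-i}=V_i\oplus\dots\oplus V_5.$$
They also imply that $U=V\cap\operatorname{col}P'$ has dimension $2N$.

**(M4)** $V_1$ projects isomorphically onto the first block, and
$$U=\Big\{x_1+x_2+\sum_{i=3}^5(\alpha_ix_1+\beta_ix_2):x_1\in V_1,\ x_2\in V_2\Big\}$$
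for linear maps $\alpha_i:V_1\to V_i$ and $\beta_i:V_2\to V_i$, of which $\alpha_3,\beta_3,\beta_4,\beta_5$ are invertible.

Identify $V_1$ with $\mathbb R^N$ by the projection in (M4), and define the pair
$$\psi(\theta)=\big(\alpha_3^{-1}\beta_3\beta_4^{-1}\alpha_4,\ \ \alpha_3^{-1}\beta_3\beta_5^{-1}\alpha_5\big).$$
Its entries lie in the field generated by the coordinates of $\theta$. By inspection, $\theta(X,Y)\in\mathcal M$ and $\psi(\theta(X,Y))=(X,Y)$.

**Lemma 8.** *$\mathcal M$ is an analytic manifold. The map $\psi$ is analytic, and it is a submersion at each point $\theta(X,Y)$.*

*Proof.* The trunks satisfying (M1) form a product of a linear space and manifolds of matrices of fixed rank. The sequences $(A_i)$ with the nullities in (M2) share a rank list. So they form a single orbit of an algebraic group, which is an analytic manifold. The same holds for the sequences $(B_i)$.

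The maps $F_5$ and $F_5'$ from these orbits to the Grassmannian of $n$-dimensional subspaces of $\mathbb R^D$ are $\mathrm{GL}(D,\mathbb R)$-equivariant. Hence they are submersions, and $F_5=F_5'$ defines a submanifold.

Given (M1) and (M2), conditions (M3), (M4), and $\det Q\ne0$ are open. As $P_1K=0$, Lemma 3 shows that imposing $\mu=W$ leaves a manifold.

The subspaces that define $\psi$ have constant dimension on $\mathcal M$, so they vary analytically. Lastly, $(X,Y)\mapsto\theta(X,Y)$ is an analytic section of $\psi$. ∎

### 6.2 Flows and Invariant Subspaces

Let $e=(e_1,\dots,e_5)$ be nonnegative integers with sum $|e|$, and let $|e|\le f\le n$. Define the profile $u(e,f)$ to have $u_{P_1}=f$, to have $u_{P_j}=|e|$ for $j\ge2$, and to have drop $e_i$ at both $A_i$ and $B_{6-i}$.

**Lemma 9.** *A point $\theta\in\mathcal M$ lies in $\mathcal Z_{u(e,f)}$ if and only if there are subspaces $E_i\subseteq V_i$ of dimensions $e_i$ whose sum $E$ satisfies $\dim(E\cap U)\ge f-3N$.*

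*Proof.* Given a flow, let $E=E_{P_t}$. The drops in the two branches give
$$\dim(E\cap F_i)\ge e_1+\dots+e_i,\qquad \dim(E\cap F'_{6-i})\ge e_i+\dots+e_5.$$
As $\dim E=|e|$, the subspace $E_i=E\cap V_i$ has dimension at least $e_i$. Equality must hold for every $i$, and $E=\bigoplus_i E_i$. The matrix $P'$ has nullity $3N$ and maps $E_{P_1}$ into $E\cap U$. So $\dim(E\cap U)\ge f-3N$.

Conversely, suppose $E$ is given. In the branches, use the images of $E$, which have the required dimensions. For $j\ge2$, let $E_{P_j}$ be the preimage of $E$ under the invertible matrix $P_t\cdots P_{j+1}$. The preimage of $E$ under $P'$ has dimension $3N+\dim(E\cap U)\ge f$. Let $E_{P_1}$ be any $f$-dimensional subspace of it. As $P_1K=0$, these subspaces form a flow. ∎

For $0\le h\le N$, let $u^h=u\big((h,h,h,h,h),\,3N+2h\big)$.

**Lemma 10 (Invariant Subspace Lemma).** *A point $\theta\in\mathcal M$ lies in $\mathcal Z_{u^h}$ if and only if $\psi(\theta)$ has an invariant subspace of dimension $h$.*

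*Proof.* Suppose subspaces $E_i$ of dimension $h$ satisfy $\dim(E\cap U)\ge2h$. The space $E\cap U$ projects injectively into $E_1\oplus E_2$, so it projects onto it. Hence $\alpha_iE_1\subseteq E_i$ and $\beta_iE_2\subseteq E_i$ for $i=3,4,5$. These inclusions are equalities for the four invertible maps. So $E_1$ is invariant under $\psi(\theta)$.

Conversely, given an invariant subspace $E_1$, set
$$E_3=\alpha_3E_1,\qquad E_2=\beta_3^{-1}E_3,\qquad E_4=\beta_4E_2,\qquad E_5=\beta_5E_2.$$
Invariance says that $\alpha_4E_1\subseteq E_4$ and $\alpha_5E_1\subseteq E_5$. So $\dim(E\cap U)=2h$. Lemma 9 now gives both directions. ∎

The family $\mathcal M$ is itself cut out locally by the sets $\mathcal Z_u$. Let $\mathcal U_0$ consist of the profiles $u(0,0)$ and $u(0,3N)$, together with $u(N\mathbf 1_J,\,N|J|)$ for each interval $J\subseteq[1,5]$. Here $\mathbf 1_J$ is the indicator vector of $J$.

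**Lemma 11.** *$\mathcal M$ is an open subset of $\bigcap_{u\in\mathcal U_0}\mathcal Z_u$.*

*Proof.* The inclusion follows from Lemma 9. For an interval $J$, take $E=\bigoplus_{i\in J}V_i$, which meets $U$ in dimension at least $N|J|+2N-5N$. For the other two profiles, take $E=0$.

On the intersection, the profile $u(0,0)$ forces $P_1K=0$. The other profiles force each nullity in (M1) and (M2) to be at least its stated value. The interval $J=[1,5]$ also forces $\dim(F_5\cap F'_5)\ge n$. Near a point of $\mathcal M$, nullities cannot increase, so (M1) and (M2) hold. The remaining conditions are then open. ∎

## 7 The Lower Bounds

### 7.1 Counting Strata

**Theorem 12.** *Fix a forked pattern and $N\ge1$, and let $W$ be any matrix of rank $\rho$.*

*(a) With spread widths, which are $O(N^{12})$, the fiber has at least $2^{N-1}$ local types. Every stratification has at least $2^{N-1}$ strata.*

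*(b) With narrow widths, which are at most $10N+2\rho$, every stratification with connected strata has at least $2^{N-1}$ strata.*

*Proof.* Let $X=\operatorname{diag}(1,\dots,N)$. For $T\subseteq[1,N-1]$, let $Y_T$ have entry $(i,j)$ equal to 0 if some $h\in T$ satisfies $j\le h<i$, and equal to 1 otherwise.

The subspaces invariant under $X$ are the coordinate subspaces. Those also invariant under $Y_T$ are spanned by the first $h$ coordinate vectors, for $h\in T\cup\{0,N\}$. By Lemma 10, for $1\le h<N$,
$$\theta(X,Y_T)\in\mathcal Z_{u^h}\iff h\in T.$$
Part (b) follows from Lemma 7. With spread widths, Lemma 6 lets us replace $\mathcal Z_{u^h}$ by $\mathcal F_{m(u^h)}$. So the $2^{N-1}$ points $\theta(X,Y_T)$ have distinct local types. By Lemma 5, they lie in distinct strata. ∎

For absorbable patterns, requiring connected strata costs only a constant factor. The strata of a plain fiber are the orbits of a group with at most $2^{L+2}$ components, and we may use the orbits of its identity component instead.

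### 7.2 Universality

Let $\Gamma\subseteq\mathbb R^k$ be the zero set of some polynomials with integer coefficients, and let $p\in\Gamma$. We encode $\Gamma$ first by collinearities, then by invariant subspaces. The first step is von Staudt's classical construction, which underlies Mnëv's theorem [M]. We include the version we need.

**Lemma 13.** *There are nonzero vectors $v_1^0,\dots,v_q^0\in\mathbb R^3$, the first four in general position, and a set $\mathcal T$ of triples of distinct indices, with the following property. Near $v^0$, the set*
$$\mathcal C=\{v\in(\mathbb R^3)^q:\det(v_i,v_j,v_l)=0\text{ for all }\{i,j,l\}\in\mathcal T\}$$
*is analytically isomorphic to $\Gamma\times\mathbb R^{r}$ near $(p,0)$, for some $r$. The point of $\Gamma$ is a rational function, over $\mathbb Q$, of the projective points $[v_i]$.*

*Proof.* Use the first four points as a projective frame. They serve as the origin, the point $(1,1)$, and the horizontal and vertical points at infinity. Represent a number $x$ by the point $(0,x)$. For each variable, introduce a point required to lie on the vertical axis.

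Each later point is the intersection of two distinct lines, each spanned by two distinct earlier points. We record the two resulting collinear triples. From the frame we obtain $(0,1)$. From $(0,x)$ we obtain $(1,x)$, $(x,x)$, and the point at infinity of slope $x$. The line of slope $x$ through $(0,z)$ meets the vertical line through $(y,y)$ at $(y,xy+z)$. Projecting horizontally gives $(0,xy+z)$. None of these steps degenerates for any values of $x,y,z$.

We can therefore evaluate every polynomial with nonnegative integer coefficients. Write each equation of $\Gamma$ as $g=g'$, where $g$ and $g'$ are such polynomials. Require $(0,g)$, $(0,g')$, and the horizontal point at infinity to be collinear. A configuration near $v^0$ now amounts to a frame, a point of $\Gamma$ near $p$, and a scale for each remaining vector. ∎

**Lemma 14.** *There are $N$, a set $T\subseteq[1,N]$, and a pair $(X_0,Y_0)$ with the following property. The set of pairs that have an invariant subspace of every dimension in $T$ is, near $(X_0,Y_0)$, analytically isomorphic to $\mathcal C\times\mathbb R^{r'}$ near $(v^0,0)$, for some $r'$.*

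*Proof.* Let $\mathbb R^N=C\oplus G_1\oplus\dots\oplus G_q$, where $C=\mathbb R^3$ and $G_i$ has a basis $g_{i,1},\dots,g_{i,N_i}$ with $N_i=2^{i+1}$. Both $X_0$ and $Y_0$ vanish on $C$. The vectors $g_{i,j}$ are eigenvectors of $X_0$ with distinct nonzero eigenvalues. The matrix $Y_0$ permutes each basis cyclically, except that $Y_0g_{i,1}=g_{i,2}+v_i^0$. Let
$$T=\{3\}\ \cup\ \{N_i+1:1\le i\le q\}\ \cup\ \{N_i+N_j+N_l+2:\{i,j,l\}\in\mathcal T\}.$$

First we normalize $X$. As $X_0$ is diagonalizable, the space of matrices is the direct sum of the centralizer of $X_0$ and the space of commutators with $X_0$. By the inverse function theorem, each $X$ near $X_0$ is uniquely $e^\xi X'e^{-\xi}$, where $\xi$ is a small commutator with $X_0$ and $X'$ is near $X_0$ in the centralizer. Conjugating the pair by $e^{-\xi}$ splits off a Euclidean factor. So we may assume that $X$ preserves $C$ and has the $g_{i,j}$ as eigenvectors, with simple eigenvalues.

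An invariant subspace is then the sum of a subspace $C'\subseteq C$ and the span of some of the $g_{i,j}$. The cyclic entries of $Y$ are nonzero near $Y_0$, so the subspace has the form
$$C'\oplus\bigoplus_{i\in I}G_i .$$
Its dimension determines both $I$ and $\dim C'$. For each $i\in I$, the subspace $C'$ contains $v_i$, which we define to be the $C$-component of $Yg_{i,1}$. This vector is close to $v_i^0$, so it is nonzero.

Hence the dimensions in $T$ all occur only if

1. $C$ is invariant;
2. each $\mathbb Rv_i\oplus G_i$ is invariant; and
3. $v\in\mathcal C$.

Conditions 1 and 2 make each line $\mathbb Rv_i$ invariant. Four of these lines are in general position, so $X$ and $Y$ act on $C$ as scalars. Every plane in $C$ is then invariant, so the three conditions are also sufficient.

The normalized pairs satisfying them are parametrized by $v\in\mathcal C$ and the following free parameters: the two scalars, the other eigenvalues of $X$, the blocks $G_i\to G_i$ of $Y$, and numbers $\lambda_{i,j}$ for $j\ge2$ such that the $C$-component of $Yg_{i,j}$ is $\lambda_{i,j}v_i$. This parametrization and its inverse are analytic. ∎

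**Theorem 15.** *Fix a forked pattern and a rank $\rho$. For every $\Gamma$ and $p\in\Gamma$, there are widths and integers $m_1,\dots,m_\ell$ with the following property. For every $W$ of rank $\rho$, the set*
$$\Sigma=\mathcal F_{m_1}\cap\dots\cap\mathcal F_{m_\ell}$$
*is, near one of its points, analytically isomorphic to $\Gamma\times\mathbb R^{r}$ near $(p,0)$, for some $r$. In every stratification of the fiber, $\Sigma$ is a union of strata.*

*Proof.* Take $N$, $T$, and $(X_0,Y_0)$ from Lemma 14, and use spread widths. Let the $m_i$ be the numbers $m(u)$ for $u\in\mathcal U_0\cup\{u^h:h\in T\}$. Let $\theta_0=\theta(X_0,Y_0)$.

By Lemmas 6, 10, and 11, near $\theta_0$ the set $\Sigma$ consists of the points $\theta\in\mathcal M$ for which $\psi(\theta)$ has an invariant subspace of every dimension in $T$. By Lemma 8, $\psi$ is a coordinate projection in suitable analytic coordinates at $\theta_0$. Lemmas 13 and 14 now give the isomorphism, and Lemma 5 gives the last claim. ∎

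In [SB], each stratum of the zero fiber is generated from a canonical weight vector of zeros and ones by changes of basis. The next corollary rules out any such description for forked patterns.

**Corollary 16.** *Fix a forked pattern and a real algebraic number $\gamma$. For suitable widths, every stratification of the zero fiber has a stratum with a nonempty open subset in which the coordinates of every point generate a field containing $\gamma$.*

*Proof.* Apply Theorem 15 to the zero set of the minimal polynomial of $\gamma$, with $p=\gamma$. Let $\theta\in\Sigma$ be near $\theta_0$, and let $\mathbb F$ be the field generated by its coordinates. The pair $\psi(\theta)$ is defined over $\mathbb F$.

The classification of invariant subspaces in Lemma 14 is also valid over $\mathbb C$. So the complex invariant subspaces of dimensions $3$ and $N_i+1$ are unique. They are thus fixed by every automorphism of $\mathbb C$ over $\mathbb F$, and hence defined over $\mathbb F$. Their intersections are the points $[v_i]$, so $\gamma\in\mathbb F$ by Lemma 13. The stratum through $\theta_0$ lies in $\Sigma$, which proves the claim. ∎

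### 7.3 Deciding Closure Relations

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations has a real solution. It contains NP. Abrahamsen, Adamaszek, and Miltzow [AAM] show that the following problem, called ETR-INV, is $\exists\mathbb R$-complete: given equations of the forms $x=1$, $x+y=z$, and $xy=1$, is there a solution with every variable in $[1/2,2]$?

**Theorem 17.** *For network (1) with $W=0$ and spread widths, both of the following problems are $\exists\mathbb R$-complete. The input includes an integer point $\theta\in\mathcal F^\circ$.*

*(a) Given a profile $u$, does $\theta$ lie in the closure of the rank-defined set $\mathcal O_u$?*

*(b) Given $m$, does $\theta$ lie in $\mathcal F_m$?*

*Proof.* By Lemma 4, problem (a) asks whether a $u$-flow exists. This is a system of polynomial equations in the orthogonal projections onto the subspaces. Problem (b) is a disjunction of polynomially many instances of (a), as in the proof of Lemma 6. So both lie in $\exists\mathbb R$.

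By Lemmas 6 and 10, it remains to show that it is $\exists\mathbb R$-hard to decide whether an integer pair $(X,Y)$ has an invariant subspace of a given dimension.

Homogenize an instance of ETR-INV to degree two with a new variable $x_0$. For each original variable $x$, add a variable $y_x$ and the equation $(2x-x_0)(2x_0-x)=y_x^2$. If $x_0=0$, these equations force every variable to vanish. So the instance is solvable if and only if the resulting quadratic forms, in $k\ge2$ variables, have a common nonzero real root.

Each form is a linear function of the symmetric matrix $xx^\top$. Let $\mathcal L$ be the space of symmetric $k\times k$ matrices on which these linear functions vanish. A nonzero root exists if and only if $\mathcal L$ contains a matrix of rank one. We may assume $\mathcal L\neq0$, and we compute an integer basis for it.

Let $\mathbb R^N$ be the direct sum of $k+1$ copies of $\mathcal L$ and $k$ copies of $\mathbb R^k$. Let $X$ act on these $2k+1$ summands by distinct integer scalars. Let $Y$ shift the copies of $\mathcal L$ cyclically, and likewise the copies of $\mathbb R^k$. In addition, for $j\le k$, let $Y$ send column $j$ of the matrix in copy $j$ of $\mathcal L$ to the first copy of $\mathbb R^k$.

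A subspace invariant under $X$ is the sum of its intersections with the summands. It is also invariant under $Y$ exactly when it consists of $k+1$ copies of some $\mathcal L'\subseteq\mathcal L$ and $k$ copies of some $H\subseteq\mathbb R^k$ that contains all columns of all matrices in $\mathcal L'$. Its dimension is then
$$(k+1)\dim\mathcal L'+k\dim H .$$
This equals $2k+1$ only if $\dim\mathcal L'=\dim H=1$. So the pair has an invariant subspace of dimension $2k+1$ if and only if $\mathcal L$ contains a matrix of rank one. ∎

## 8 Connections with Quiver Representations

The weights of a network form a representation of a quiver; see Ganev and Walters [GW] for networks with skips. For plain networks, the rank stratification corresponds to Gabriel's classification of the orbits of a type A quiver, and its closure order to a theorem of Abeasis and Del Fra [AD]. Pepin Lehalleur and Rimányi [PR] explain both connections.

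One might expect our lower bounds to follow from the wildness of the quiver of a network with skips. They do not. The one-skip example in Section 1 already has a wild quiver, yet Theorem 1 applies to it. Wildness concerns orbits, and a stratification is free to ignore orbits. Sections 5 and 6 show that once two skips cross, the topology of the fiber forces every stratification to respect a wild structure. We know of no earlier lower bounds of this kind for fibers of linear networks.

Several ingredients are borrowed.

- The vector bundle in Lemma 4 is Schofield's incidence variety of subrepresentations [S].
- Encoding matrices by a bounded number of subspaces is a classical device; see Brenner [B].
- Lemma 13 follows von Staudt and Mnëv [M]. Theorem 15 is an instance of what Vakil [V] calls Murphy's law. The idea of intersecting individually simple loci to obtain matroid realization spaces goes back to Gelfand, Goresky, MacPherson, and Serganova [GGMS].
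- The rank-one encoding in Theorem 17 adapts Reineke's proof that every projective variety is a quiver Grassmannian [Re]. Ringel [Ri] gives related results for controlled wild algebras. Those results concern the subrepresentations of one representation, whereas Lemma 14 concerns the locus of representations that have subrepresentations of prescribed dimensions.
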